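\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\ud}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}
\theoremstyle{remark}
\newtheorem{exa}{Example}

\begin{document}

\title[H\"older Continuity of Chaos Processes]{Necessary and Sufficient Conditions for H\"older Continuity of Infinitely Divisible and Finite-Chaos Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Gaussian and hypercontractive processes, a Kolmogorov--\v{C}entsov condition characterizes H\"older continuity of all orders below a given $H$. This fails for processes driven by jumps. We give a necessary and sufficient condition for stochastically continuous processes on $[0,1]$ whose increments are polynomials of bounded degree in a Poisson process, with hypercontractive coefficients. This covers infinitely divisible processes and multiple integrals with respect to L\'evy noise, with no symmetry or moment assumptions on the jumps. We also bound the tails of the H\"older constants from above and below. At the order $H$ itself a logarithmic factor is lost, and this factor is optimal for Wiener chaos coefficients and $H<1$.
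\end{abstract}

\keywords{H\"older continuity, Kolmogorov--\v{C}entsov condition, infinitely divisible processes, Poisson chaos, multiple integrals.}
\subjclass[2020]{60G17, 60E07, 60G55, 60H05}

\maketitle

\section{Introduction}

Throughout, $X=(X_t)_{t\in[0,1]}$ is a stochastically continuous real process. Let $\DD$ be the set of dyadic rationals in $[0,1]$. For a function $f$, a random variable $Z$, and numbers $a>0$ and $0<\delta<1$ we write
\begin{eqnarray*}
[f]_a &:=& \sup_{s,t\in\DD,\ s\ne t}\frac{|f_t-f_s|}{|t-s|^a},\\
Q_\delta(Z) &:=& \inf\{r\ge0:\ \P[|Z|>r]\le\delta\}.
\end{eqnarray*}
We call $X$ \emph{H\"older continuous of order $a$} if $[X]_a<\infty$ a.s. Equivalently, $X$ has a modification with $a$-H\"older paths.

We begin with what is known about converses to the Kolmogorov--\v{C}entsov criterion.

Continuity of Gaussian processes was characterized by Talagrand \cite{T87} through majorizing measures. For H\"older continuity, Azmoodeh, Sottinen, Viitasaari and Yazigi \cite{ASVY} found a much simpler answer: \emph{a centered Gaussian process is H\"older continuous of every order $a<H$ if and only if
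\begin{equation}\label{classical}
\|X_t-X_s\|_2\le c_a|t-s|^a\quad\mbox{for all }a<H,
\end{equation}
and then $\E\exp(c[X]_a^2)<\infty$ for small $c>0$.} Higher smoothness of Gaussian fields is treated in \cite{DPDH}, and H\"older continuity in the canonical metric in \cite{DGZ}.

The closest extension beyond the Gaussian case is due to Nummi and Viitasaari \cite[Theorem 2.14]{NV}: \emph{condition \eqref{classical} remains necessary and sufficient if $\|X_t-X_s\|_p\le bp^\beta\|X_t-X_s\|_2<\infty$ for all $s,t$ and all $p\ge1$.} This hypercontractivity assumption holds in every finite Wiener chaos. It typically fails for jump noise, and the conclusion can fail with it. The compensated Poisson process satisfies \eqref{classical} with $H=1/2$ and is discontinuous, while a stable process may be smooth and have no variance.

For infinitely divisible processes, Rosi\'nski \cite{R89}, \cite[Theorem 3.4]{R18} showed that path regularity is inherited by the L\'evy measure, which gives necessary conditions. Marcus and Rosi\'nski \cite{MR} gave sufficient conditions for continuity by majorizing measures. Talagrand \cite{T92} characterized continuity of harmonic processes, and Bednorz and Martynek \cite{BM} described the expected suprema of symmetric infinitely divisible processes by chaining. Path properties of multiple stable integrals were related to those of their kernels in \cite{RST}.

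We prove a criterion of the type \eqref{classical} for a class that contains the hypercontractive processes, the infinitely divisible processes and the multiple L\'evy integrals. To our knowledge, no necessary and sufficient condition of this kind was available even in the second Poisson chaos.

\section{Main Theorem}

With jump noise, the Kolmogorov--\v{C}entsov condition has to be imposed both on $X$ and on the changes in $X$ caused by inserting finitely many jumps.

Let $\eta$ be a Poisson process on a standard Borel space $E$ with a $\sigma$-finite intensity $\nu$. We assume that $\nu$ has no atoms, which can be arranged by adding uniform marks, and we regard $\eta$ as a random countable set. The letters $A,B,B'$ denote finite subsets of $E$. They carry the measure $\mu$ given by
$$
\int h\,\ud\mu=h(\emptyset)+\sum_{k\ge1}\frac1{k!}\int_{E^k}h(\{x_1,\dots,x_k\})\,\nu^{k}(\ud x).
$$
For a measurable function $F$ of the configuration, with values in a separable Hilbert space $(\cH,|\cdot|)$, put
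$$
D_AF(\zeta)=\sum_{B\subset A}(-1)^{|A\setminus B|}F(\zeta\cup B),\qquad D_x=D_{\{x\}}.
$$
Thus $D_\emptyset F=F$. We say that $F$ has \emph{degree at most $m$} if $D_AF(\eta)=0$ a.s.\ for $\mu$-a.e.\ $A$ with $|A|>m$. No integrability is required.

Let $(\Omega',\P')$ be a second probability space, independent of $\eta$, with $L^2(\P')$ separable. If $\cH=L^2(\P')$, then $Z=F(\eta)$ and $D_AZ:=D_AF(\eta)$ can be read as real random variables on the product space.

\begin{dfn}\label{def}
Fix an integer $m\ge0$ and numbers $\beta\ge0$, $b\ge1$. We call $X$ a \emph{chaos process of type $(m,\beta)$} if each increment $X_t-X_s$, $s,t\in\DD$, has the form $F(\eta)$, where $F$ has degree at most $m$ and takes values in a closed subspace $V\subset L^2(\P')$ on which
\begin{equation}\label{hyper}
\|v\|_{L^p(\P')}\le bp^\beta\|v\|_{L^2(\P')},\qquad p\ge2.
\end{equation}
The subspace may depend on $s$ and $t$.
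\end{dfn}

The processes of \cite{NV} have type $(0,\beta)$. Infinitely divisible processes have type $(1,1/2)$, and $m$-fold L\'evy integrals have type $(m,m/2)$; without a Gaussian part one can take $\beta=0$. See Section \ref{sec:appl}.

For a fixed level $\delta$, define the deterministic function
$$
\kappa_a(A)=\sup_{s,t\in\DD,\ s\ne t}\frac{Q_\delta\big(D_A(X_t-X_s)\big)}{|t-s|^a}.
$$
As in \eqref{classical}, it involves the law of only one increment at a time. Put
$$
K_a=\sup\{\kappa_a(A):\ A\subset\eta,\ |A|\le m\}.
$$

\begin{thm}\label{thm:main}
There is $\delta_*=\delta_*(m,\beta,b)>0$ with the following property. If $X$ is a chaos process of type $(m,\beta)$, $0<\delta\le\delta_*$ and $0<H\le1$, then these statements are equivalent.
\begin{enumerate}
\item $X$ is H\"older continuous of every order $a<H$.
\item $K_a<\infty$ a.s.\ for every $a<H$.
\item For every $a<H$ there is a finite measurable function $g\ge0$ with $\mu(g>0)<\infty$ such that, for $\mu$-a.e.\ $A$ with $|A|\le m$,
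$$
Q_\delta\big(D_A(X_t-X_s)\big)\le\max_{B\subset A}g(B)\,|t-s|^a,\qquad s,t\in\DD.
$$
\end{enumerate}
Moreover, for each $0<u<\infty$, we have $\E[X]_a^u<\infty$ for all $a<H$ if and only if $\E K_a^u<\infty$ for all $a<H$.
\end{thm}

This follows from a pair of inequalities at the order $H$ itself. Let
$$
\psi(p)=p^\beta\left(\frac{p}{\log(1+p)}\right)^m,\qquad
[X]_{H,\psi}=\sup_{s,t\in\DD,\ s\ne t}\frac{|X_t-X_s|}{|t-s|^H\,\psi\big(\log\frac e{|t-s|}\big)}.
$$

\begin{thm}\label{thm:tails}
Under the assumptions of Theorem \ref{thm:main} there is a constant $C=C(m,\beta,b,\delta,H)$ such that, for all $\lambda>0$ and $q\ge1$,
\begin{eqnarray}
\P[K_H>C\lambda]&\le& C\,\P\big[[X]_H>\lambda\big],\label{lower}\\
\P\big[[X]_{H,\psi}>C\psi(q)\lambda\big]&\le& C\,\E\big[1\wedge(K_H/\lambda)^q\big].\label{upper}
\end{eqnarray}
\end{thm}

For $m=0$ the quantity $K_a$ is a constant, and we recover the criteria of \cite{ASVY,NV}. The new content lies in $m\ge1$, where (i) the increments need not be hypercontractive or have any moments, (ii) the constant of \eqref{classical} is replaced by the random variable $K_a$, and (iii) the H\"older constants may have heavy tails, whose moments are governed by $K_a$. The constant $C$ does not depend on $\nu$.

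The logarithmic factor cannot be lowered in general.

\begin{exa}\label{exa:sharp}
Let $H<1$ and $\beta=l/2$ with $l\ge0$ an integer. For a dyadic interval $I$, let $\Lambda_I$ be the tent function of height one over $I$. Then $\sum_I|I|^H|\Lambda_I(t)-\Lambda_I(s)|\le C|t-s|^H$. Put
\begin{equation}\label{tents}
X_t=\sum_I|I|^H\Lambda_I(t)Y_I,
\end{equation}
where $Y_I$ is a product of $m$ Poisson variables of mean one and $l$ standard Gaussian variables, all factors being independent. Realize the Poisson variables as counts of $\eta$ in disjoint sets, and let $V$ be the $l$th Wiener chaos. Then $X$ has type $(m,\beta)$. Since $\|D_AY_I\|_2\le2^{m/2}$, the variable $K_H$ is bounded.

Fix a small $c>0$. For large $j$, a Poisson factor is at least $cj/\log(1+j)$ with probability at least $e^{-2cj}$. A Gaussian factor is at least $\sqrt{cj}$ with probability at least $e^{-cj}$. Hence $\P[|Y_I|\ge c^{m+\beta}\psi(j)]\ge2^{-j/2}$. By Borel--Cantelli, a.s.\ for all large $j$ this event occurs for some $I$ of length $2^{-j}$. Now $2|I|^HY_I$ is the difference of the increments of $X$ over the two halves of $I$. So $[X]_{H,\tilde\psi}=\infty$ a.s.\ for every positive $\tilde\psi=o(\psi)$.
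\end{exa}

The proofs use the Mecke formula \cite[Theorem 4.4]{LPbook} and an elementary identity for $\mu$. For measurable $h\ge0$,
\begin{eqnarray}
\E\sum_{A\subset\eta}h(A,\eta\setminus A)&=&\int\E h(A,\eta)\,\mu(\ud A),\label{mecke}\\
\int\sum_{B\subset A}h(B,A\setminus B)\,\mu(\ud A)&=&\iint h(B,B')\,\mu(\ud B)\mu(\ud B').\label{split}
\end{eqnarray}
By \eqref{mecke}, an almost sure property of $\eta$ holds a.s.\ for $\eta\cup A$ for a.e.\ $A$. Also, a.s.\ no subset of $\eta$ lies in a given $\mu$-null family. In particular, $K_a$ does not depend on the versions chosen in Definition \ref{def}. We use the Paley--Zygmund inequality in the form
\begin{equation}\label{PZ}
\E|Z|^4\le c\|Z\|_2^4<\infty\quad\Longrightarrow\quad\P\big[|Z|\ge\tfrac12\|Z\|_2\big]\ge\frac9{16c}\qquad(c\ge1).
\end{equation}
In the lemmas, $C$ depends only on $m$ unless stated otherwise, and may change from line to line.

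The first lemma is needed in both directions. It is a version, for sets of bounded size, of the duality between covers and spread measures in the theory of thresholds \cite{T10}. Write $\hat w(B)=\int w(B\cup B')\,\mu(\ud B')$.

\begin{lmm}\label{lmm:cover}
Let $\Gamma$ be a measurable family of sets of size at most $m$, and let $\pi$ be the probability that $\eta$ contains a member of $\Gamma$. There are a function $w\ge0$ vanishing off $\Gamma$, with $\tau:=\int w\,\ud\mu\le1$, and a family $\cG$ of sets of size at most $m$, such that every member of $\Gamma$ contains a member of $\cG$ and
$$
\int\hat w^2\,\ud\mu\le2^m\tau,\qquad \pi\le\mu(\cG)\le2^{m+1}\tau\le2^{2m+1}\pi.
$$
\end{lmm}

\begin{proof}
Call a measurable $w\ge0$ admissible if it vanishes off $\Gamma$ and $\hat w\le1$ everywhere. Then $\int w\,\ud\mu=\hat w(\emptyset)\le1$. Starting from $w_1=0$, choose an admissible $w_{j+1}\ge w_j$ whose integral is within $1/j$ of the supremum over all such choices. The limit $w$ is admissible, and no admissible majorant of $w$ has a larger integral.

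Let $\cG_0=\{\hat w\ge1/2\}$, and let $\Gamma'$ consist of the members of $\Gamma$ with no subset in $\cG_0$. Suppose $\mu(\Gamma')>0$. Then there is $S\subset E$ of finite measure such that
$$
v(A)=\tfrac12e^{-\nu(S)}\1\{A\in\Gamma',\,A\subset S\}
$$
has positive integral. We have $\hat v\le1/2$, and $\hat v=0$ on $\cG_0$. So $w+v$ is admissible, a contradiction. Thus $\mu(\Gamma')=0$, and we take $\cG=\cG_0\cup\Gamma'$.

By \eqref{split}, $\int\hat w\,\ud\mu\le2^m\tau$. This bounds $\int\hat w^2\,\ud\mu$ and $\mu(\cG)$, while $\pi\le\mu(\cG)$ follows from \eqref{mecke}. Finally, $U=\sum_{A\subset\eta}w(A)$ has mean $\tau$. Sorting pairs of subsets of $\eta$ by their intersection gives
\begin{equation}\label{second}
\E U^2=\int\hat w^2\,\ud\mu\le2^m\tau.
\end{equation}
By Cauchy--Schwarz, $\pi\ge\P[U>0]\ge2^{-m}\tau$.
\end{proof}

Necessity is deduced in \cite{NV} from hypercontractivity and \eqref{PZ}. Poisson polynomials are not hypercontractive, but they become so conditionally when $\eta$ is viewed as a random half of a Poisson process of intensity $2\nu$. We use the following standard consequence of Bonami's inequality.

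\begin{lmm}\label{lmm:cube}
Let $f$ be a measurable $\cH$-valued function of countably many independent fair bits. Suppose its differences in any $m+1$ distinct coordinates vanish a.s. Then $\E|f|^4\le9^m\|f\|_2^4<\infty$.
\end{lmm}

\begin{proof}
For real polynomials of degree at most $m$ in finitely many bits, this is Bonami's inequality \cite{Bo}. It extends to $\cH$ by Minkowski's inequality applied to the squares of the coordinates.

In general, let $\epsilon'$ be an independent copy of the bits $\epsilon$, and put $f_j=f(\epsilon_1,\dots,\epsilon_j,\epsilon'_{j+1},\dots)$. Approximating $f$ in probability by functions of finitely many bits shows that $f_j\to f(\epsilon)$ in probability. Pass to an a.s.\ convergent subsequence and fix a typical $\epsilon'$. Then $f$ is an a.s.\ limit of polynomials of degree at most $m$ in finitely many bits. By \eqref{PZ} applied to their differences, these polynomials are Cauchy in $L^2$, and hence in $L^4$.
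\end{proof}

Given a sequence $(F_n)$ of $\cH$-valued functions of degree at most $m$, write
$$
\kappa^\delta(A)=\sup_nQ_\delta\big(|D_AF_n(\eta)|\big),\qquad K^\delta=\sup_{A\subset\eta,\ |A|\le m}\kappa^\delta(A).
$$
The next lemma takes the place of \cite[Lemma 1]{ASVY}.

\begin{lmm}\label{lmm:nec}
For every $0<\delta<1$ there is $C=C(m,\delta)$ such that
$$
\P[K^\delta>r]\le C\,\P\Big[\sup_n|F_n(\eta)|>r/C\Big],\qquad r>0.
$$
\end{lmm}

\begin{proof}
Apply Lemma \ref{lmm:cover} to $\Gamma=\{A:|A|\le m,\ \kappa^\delta(A)>r\}$. Then $\P[K^\delta>r]\le2^{m+1}\tau$.

Let $\xi$ be a Poisson process of intensity $2\nu$. For a configuration $\zeta$, obtain $\zeta^\circ$ by keeping each point independently with probability $1/2$, and let $\E^\circ$ average over these choices. Then $\xi^\circ$ has the law of $\eta$. Put
$$
N_A(\zeta)=\sup_n\big(\E^\circ|D_AF_n(\zeta^\circ)|^2\big)^{1/2},\qquad r'=r\sqrt{\delta/2}.
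$$
If $A\in\Gamma$, then for some $n$, by the conditional Chebyshev inequality,
$$
\delta<\P\big[|D_AF_n(\xi^\circ)|>r\big]\le\P[N_A(\xi)>r']+\delta/2.
$$
Consider
$$
U=\sum_{A\subset\xi}w(A)\1\{N_A(\xi\setminus A)>r'\}.
$$
Doubling the intensity multiplies $\mu(\ud A)$ by $2^{|A|}$. So \eqref{mecke} and \eqref{second} give $\E U\ge\delta\tau/2$ and $\E U^2\le8^m\tau$. Hence $\P[U>0]\ge\delta^2\tau/(4\cdot8^m)$.

For $A\subset\xi$ we have
$$
\E^\circ|F_n(\xi^\circ)|^2=2^{-|A|}\sum_{B\subset A}\E^\circ\big|F_n\big((\xi\setminus A)^\circ\cup B\big)\big|^2,
$$
and so $N_A(\xi\setminus A)\le2^{|A|}N_\emptyset(\xi)$ by Cauchy--Schwarz. Thus on $\{U>0\}$ some $n$ satisfies $(\E^\circ|F_n(\xi^\circ)|^2)^{1/2}>2^{-m}r'$.

By the Mecke formula for $\xi$ marked with the bits, a.s.\ $D_AF_n(\xi^\circ\setminus A)=0$ for all $n$ and all $A\subset\xi$ of size $m+1$. These are the differences of $F_n(\xi^\circ)$ with respect to the bits, so Lemma \ref{lmm:cube} applies conditionally on $\xi$. With \eqref{PZ} it yields
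$$
\P\Big[\sup_n|F_n(\xi^\circ)|>2^{-m-1}r'\Big]\ge\frac{9^{1-m}}{16}\,\P[U>0],
$$
which proves the lemma.
\end{proof}

Sufficiency starts from a Rosenthal-type bound. Bounds of this kind are known for $U$-statistics \cite{GLZ}, for multiple Poisson integrals \cite{AK} and, under the name global hypercontractivity, on product spaces \cite{KLLM}. We prove the version that we need.

We use the Fock space representation \cite{LP}, applied coordinatewise in $\cH$. It says that the map sending $F(\eta)$ to its \emph{kernel} $f(A)=\E D_AF(\eta)$ is unitary from the square integrable functions of $\eta$ onto $L^2(\mu;\cH)$. Further, if $f$ vanishes on the sets of size greater than $m$, then for a.e.\ $A$ the variable $D_AF(\eta)$ is square integrable with kernel $f(A\cup\cdot)$. For such $F$, identity \eqref{split} gives
\begin{equation}\label{fock}
\int\|D_xF\|_2^2\,\nu(\ud x)\le m\|F\|_2^2,\qquad\int\|D_AF\|_2^2\,\mu(\ud A)\le2^m\|F\|_2^2.
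\end{equation}
Here $\|F\|_p=(\E|F(\eta)|^p)^{1/p}$. Put $\ell(p)=p/\log(1+p)$.

\begin{lmm}\label{lmm:moment}
If $F$ has degree at most $m$ and $\|D_AF\|_2\le r$ for a.e.\ $A$, including $A=\emptyset$, then
$$
\E|F|^p\le\big(C\ell(p)^m\big)^p\,r^{p-2}\,\E|F|^2,\qquad p\ge2.
$$
\end{lmm}

\begin{proof}
Let $R(F)^p=\int\|D_AF\|_2^p\,\mu(\ud A)$. By \eqref{fock}, it suffices to show that
\begin{equation}\label{ros}
\|F\|_p\le C\ell(p)^mR(F)
\end{equation}
for all square integrable $F$ of degree at most $m$. We use induction on $m$, for all $\cH$ at once. For $m=0$ the function $F$ is constant. Restricting the kernel to sets of one size does not increase $R$. So we may assume that the kernel is carried by the sets of size $m\ge1$, and that $R(F)<\infty$.

The function $DF=(D_xF)_{x\in E}$ has values in $L^2(\nu;\cH)$ and degree at most $m-1$. By \eqref{fock} and \eqref{split},
$$
R(DF)\le\sqrt m\,R(F),\qquad\int R(D_xF)^p\,\nu(\ud x)\le mR(F)^p.
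$$
The induction hypothesis therefore shows that
$$
y_1:=\|DF\|_p\quad\mbox{and}\quad y_2:=\Big(\int\|D_xF\|_p^p\,\nu(\ud x)\Big)^{1/p}
$$
are both at most $C\ell(p)^{m-1}R(F)$.

Fix $L>0$, and set $\varphi(v)=(|v|\wedge L)^{p-2}v$ and $\theta=(\log p)/(2p)$. Distinguishing whether or not $|h|\le\theta(|v|\wedge L)$, we obtain
\begin{eqnarray*}
|\varphi(v+h)-\varphi(v)|&\le&p\big((|v|\wedge L)+|h|\big)^{p-2}|h|\\
&\le&p^{3/2}(|v|\wedge L)^{p-2}|h|+p(1+1/\theta)^p|h|^{p-1}.
\end{eqnarray*}
Since $\varphi$ is Lipschitz, $\varphi(F)$ and $D_x\varphi(F)$ are square integrable. Comparing kernels gives
$$
m\,\E\langle F,\varphi(F)\rangle=\int\E\langle D_xF,D_x\varphi(F)\rangle\,\nu(\ud x).
$$
By H\"older's inequality, $y=\||F|\wedge L\|_p$ thus satisfies
$$
y^p\le\E\langle F,\varphi(F)\rangle\le p^{3/2}y^{p-2}y_1^2+p(1+1/\theta)^py_2^p.
$$
It follows that $y\le C(p^{3/4}y_1+\ell(p)y_2)\le C\ell(p)(y_1+y_2)$. Letting $L\to\infty$ proves \eqref{ros}.
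\end{proof}

Next, bounds on the quantiles of all the differences force square integrability.

\begin{lmm}\label{lmm:quantile}
There is $\delta_m\in(0,1/2]$, depending only on $m$, with the following property. If $F$ has degree at most $m$ and $Q_{\delta_m}(|D_AF(\eta)|)\le r$ for a.e.\ $A$, then $\|D_AF\|_2\le Cr$ for a.e.\ $A$.
\end{lmm}

\begin{proof}
Take $r=1$. If $m=0$, the Fock representation of indicator functions of $F$ shows that $F(\eta)$ is a.s.\ constant, so $\delta_0=1/2$ works.

Let $m\ge1$ and require $\delta_m\le\delta_{m-1}$. The induction hypothesis, applied to $D_xF$, gives $\|D_AF\|_2\le C_0$ for a.e.\ nonempty $A$, with $C_0=C_0(m)$. It remains to bound $\|F\|_2$.

Let $\eta'$ be an independent copy of $\eta$, and let $\nu(S)<\infty$. Put
$$
\eta^S=(\eta\setminus S)\cup(\eta'\cap S),\qquad G=F(\eta)-F(\eta^S).
$$
Regard $G$ as a function of the Poisson process $(\eta,\eta'\cap S)$ on the disjoint union of $E$ and $S$. It has degree at most $m$, and $\|D_AG\|_2\le2C_0$ for a.e.\ nonempty $A$.

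To see that $G$ is square integrable, write
$$
F(\eta)-F(\eta\setminus S)=\sum_{\emptyset\ne A\subset\eta\cap S}D_AF(\eta\setminus S).
$$
Since $\P[\eta\cap S=\emptyset]=e^{-\nu(S)}$, we have $\E|D_AF(\eta\setminus S)|^2\le e^{\nu(S)}C_0^2$ for a.e.\ nonempty $A$. Conditioning on $\eta\cap S$ bounds the second moment of the sum by $e^{\nu(S)}C_0^2\,\E4^{|\eta\cap S|}<\infty$. The same holds for $F(\eta^S)-F(\eta\setminus S)$.

Suppose $\|G\|_2>\max(2C_0,4)$. Lemma \ref{lmm:moment} then gives $\E|G|^4\le C_1\|G\|_2^4$ with $C_1=C_1(m)$, and so $\P[|G|>2]\ge9/(16C_1)$ by \eqref{PZ}. But $\P[|G|>2]\le2\delta_m$. Choosing $\delta_m<9/(32C_1)$, we conclude that $\|G\|_2\le\max(2C_0,4)$ for every $S$.

Let $S$ increase to $E$. Then $F(\eta^S)\to F(\eta')$ in probability, by the approximation argument of Lemma \ref{lmm:cube}. Fatou's lemma gives $\E|F(\eta)-F(\eta')|^2\le C$. As $\P[|F(\eta')|\le1]\ge1/2$, independence yields $\E(|F(\eta)|-1)_+^2\le2C$.
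\end{proof}

The last lemma is the main step. We remove the bad sets of jumps in a way that preserves the degree and serves all the $F_n$ at once. The idea of also discarding sets with heavy sections appears in the integrability criteria of Kallenberg and Szulga \cite{KS}.

\begin{lmm}\label{lmm:suff}
Let $(F_n)$ have degree at most $m$, and let $0<\delta\le\delta_m/2$. For each $\lambda>0$ there is an event $\Omega_\lambda\in\sigma(\eta)$ with $\P[\Omega_\lambda^c]\le C\,\P[K^\delta>\lambda]$ such that, for all $n$, $q\ge1$ and $p\ge2q$,
$$
\E\big[|F_n(\eta)|^p\1_{\Omega_\lambda}\big]\le\big(C\ell(p)^m\lambda\big)^p\,\E\big[1\wedge(K^\delta/\lambda)^q\big].
$$
\end{lmm}

\begin{proof}
\emph{Step 1: the event.} Fix $r>0$. Apply Lemma \ref{lmm:cover} to the family $\{A:|A|\le m,\ \kappa^\delta(A)>r\}$ to obtain $\cG$, and set $\theta=2^{-m-1}\delta_m$. Enlarge $\cG$ to a family $\cG^*$ as follows. Successively for $k=m-1,\dots,0$, add all sets $B$ of size $k$ for which
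$$
\mu\{B':\ |B\cup B'|>k,\ B\cup B'\in\cG^*\}>\theta.
$$
This condition involves only members that have already been chosen. By \eqref{split}, each stage multiplies the measure of the family by at most $1+2^m/\theta$. Hence $\mu(\cG^*)\le C\,\P[K^\delta>r]$.

Call a set \emph{clean} if it contains no member of $\cG^*$, and let $\Omega_r=\{\eta\mbox{ is clean}\}$. Then $\P[\Omega_r^c]\le\mu(\cG^*)$. If $A$ is clean and $|A|\le m$, then
\begin{equation}\label{clean}
\kappa^\delta(A)\le r\quad\mbox{and}\quad\P[\eta\cup A\mbox{ is not clean}]\le2^m\theta=\delta_m/2.
\end{equation}
Indeed, a member of $\cG^*$ inside $\eta\cup A$ has the form $B\cup B'$ with $B\subset A$ and $\emptyset\ne B'\subset\eta\setminus A$. For each $B\subset A$ the expected number of such $B'$ is at most $\theta$, because $B\notin\cG^*$.

\emph{Step 2: truncation.} Write $F=F_n$. Since $\mu(\cG^*)<\infty$, the set $\eta$ a.s.\ contains only finitely many members of $\cG^*$. The same holds for $\eta\cup A$ for a.e.\ $A$. For a configuration $\zeta$ with this property, let $T(\zeta)$ be the union of these members, and define
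\begin{equation}\label{trunc}
F^{(r)}(\zeta)=\sum_{B\subset T,\ B\text{ clean}}D_BF(\zeta\setminus T),
\end{equation}
where $T$ is any finite set with $T(\zeta)\subset T\subset\zeta$. For other $\zeta$ put $F^{(r)}(\zeta)=0$.

The choice of $T$ does not matter. Indeed, let $x\in\zeta\setminus T$ and $T'=T\cup\{x\}$. For $B\subset T$, the set $B\cup\{x\}$ is clean exactly when $B$ is, and
$$
D_BF(\zeta\setminus T)=D_BF(\zeta\setminus T')+D_{B\cup\{x\}}F(\zeta\setminus T').
$$
Taking $T=\emptyset$ shows that $F^{(r)}=F$ on clean configurations.

Now let $T=T(\eta\cup A)\setminus A$. For each $A'\subset A$, compute $F^{(r)}(\eta\cup A')$ from \eqref{trunc} with the set $T\cup A'$. Inclusion--exclusion gives, a.s.\ for a.e.\ $A$,
$$
D_AF^{(r)}(\eta)=\sum_{B\subset T,\ A\cup B\text{ clean}}D_{A\cup B}F(\eta\setminus T).
$$
For a.e.\ $A$ with $|A|>m$, formulas \eqref{mecke} and \eqref{split} show that a.s.\ $D_{A\cup B}F(\eta\setminus T)=0$ simultaneously for all finite $B\subset T\subset\eta$. So $F^{(r)}$ has degree at most $m$.

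If $A$ is not clean, the last sum is empty. If $A$ is clean and $|A|\le m$, then $D_AF^{(r)}(\eta)=D_AF(\eta)$ whenever $\eta\cup A$ is clean, and \eqref{clean} gives $\P[|D_AF^{(r)}(\eta)|>r]\le\delta_m$. By Lemma \ref{lmm:quantile},
\begin{equation}\label{bounded}
\|D_AF^{(r)}\|_2\le Cr\quad\mbox{for a.e.\ }A.
\end{equation}

\emph{Step 3: summing over the levels.} Put
$$
M=\E[1\wedge(K^\delta/\lambda)^q],\qquad r_j=2^{-j}\lambda,\qquad\Delta_j=F^{(r_j)}-F^{(r_{j+1})}.
$$
By \eqref{bounded}, $F^{(\lambda)}=\sum_{j\ge0}\Delta_j$ in $L^2$, and $\|D_A\Delta_j\|_2\le Cr_j$ for a.e.\ $A$. Since $\Delta_j=0$ on $\Omega_{r_j}\cap\Omega_{r_{j+1}}$,
$$
\pi_j:=\P[\Delta_j\ne0]\le C\,\P[K^\delta>r_{j+1}]\le C2^{(j+1)q}M.
$$
Cauchy--Schwarz and Lemma \ref{lmm:moment} with exponent $4$ give
$$
(\E|\Delta_j|^2)^2\le\pi_j\,\E|\Delta_j|^4\le C\pi_jr_j^2\,\E|\Delta_j|^2.
$$
Thus $\E|\Delta_j|^2\le Cr_j^2\pi_j$. Lemma \ref{lmm:moment} with exponent $p\ge2q$ now yields
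$$
\|\Delta_j\|_p\le C\ell(p)^mr_j\pi_j^{1/p}\le C\ell(p)^m\lambda2^{-j/2}M^{1/p}.
$$
Sum over $j$, and recall that $F=F^{(\lambda)}$ on $\Omega_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
Enumerate the variables $(X_t-X_s)/|t-s|^H$, for distinct $s,t\in\DD$, as $Z_n=F_n(\eta)$. Here $\cH=L^2(\P')$. By \eqref{hyper} and \eqref{PZ}, every $v$ in one of the spaces $V$ has absolute value at least $\frac12\|v\|_{L^2(\P')}$ with probability at least $\gamma=9/(16\,b^44^{4\beta})$. Apply this and Chebyshev's inequality conditionally on $\eta$. For $\delta<\gamma$ we get
$$
\tfrac12Q_{\delta/\gamma}\big(|D_AF_n(\eta)|_{\cH}\big)\le Q_\delta(D_AZ_n)\le\sqrt{2/\delta}\;Q_{\delta/2}\big(|D_AF_n(\eta)|_{\cH}\big).
$$
Consequently
\begin{equation}\label{compare}
\tfrac12K^{\delta/\gamma}\le K_H\le\sqrt{2/\delta}\,K^{\delta/2}.
\end{equation}
In the same way, $\gamma\,\P[\sup_n|F_n(\eta)|_{\cH}>2\lambda]\le\P[[X]_H>\lambda]$. Together with Lemma \ref{lmm:nec}, this proves \eqref{lower}.

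Set $\delta_*=\gamma\delta_m/2$ and $M=\E[1\wedge(K_H/\lambda)^q]$. Apply Lemma \ref{lmm:suff} with $\delta/\gamma$ and $2\lambda$, and use \eqref{compare} and \eqref{hyper}. We obtain an event $\Omega_*$ with $\P[\Omega_*^c]\le CM$ and
$$
\E\big[|Z_n|^p\1_{\Omega_*}\big]\le\big(C_2\psi(p)\lambda\big)^pM,\qquad p\ge2q.
$$
For the $2^j$ dyadic intervals of length $2^{-j}$, use Markov's inequality with $p=2q+j$. Outside an event of probability at most
$$
CM+M\sum_{j\ge0}2^je^{-2q-j}\le C'M,
$$
the increment of $X$ over every dyadic interval of every length $2^{-j}$ is at most $eC_2\lambda\psi(2q+j)2^{-jH}$ in absolute value.

On $[1,\infty)$ the function $\psi$ is nondecreasing and at least one, and it satisfies $\psi(xy)\le x^{m+\beta}\psi(y)$. Hence, for $j\ge l\ge0$,
$$
\psi(2q+j)\le C\psi(q)\psi(l+1)(1+j-l)^{m+\beta}.
$$
Let $s,t\in\DD$ with $2^{-l-1}<t-s\le2^{-l}$. Then $[s,t]$ splits into finitely many dyadic intervals of lengths $2^{-j}$, $j\ge l$, with at most two of each length. Summing the increments gives
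$$
|X_t-X_s|\le C\lambda\psi(q)\psi(l+1)2^{-lH}.
$$
Since $l+1\le2\log(e/|t-s|)$, this proves \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{lower} at the order $a$, (i) implies (ii). For $a<a'<H$ we have $[X]_a\le C[X]_{a',\psi}$. So \eqref{upper} at the order $a'$, with $\lambda\to\infty$, shows that (ii) implies (i). The claim on moments follows by integrating the same inequalities, since for $q=\max(1,2u)$,
$$
\int_0^\infty u\lambda^{u-1}\big(1\wedge(K/\lambda)^q\big)\,\ud\lambda\le2K^u.
$$

If (iii) holds, then by \eqref{mecke} the set $\eta$ a.s.\ has only finitely many subsets with $g>0$. This gives (ii).

Conversely, assume (ii). Choose $0<r_j\uparrow\infty$ with $\P[K_a>r_j]\le2^{-j}$. Lemma \ref{lmm:cover}, applied to $\{A:|A|\le m,\ \kappa_a(A)>r_j\}$, gives families $\cG_j$ with $\sum_j\mu(\cG_j)<\infty$. The function
$$
g=r_1\1_{\{\emptyset\}}+\sum_{j\ge1}r_{j+1}\1_{\cG_j}
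$$
is finite a.e.\ and satisfies $\mu(g>0)<\infty$. Also $\kappa_a(A)\le\max_{B\subset A}g(B)$ for $|A|\le m$, because $\kappa_a(A)>r_j$ forces this maximum to be at least $r_{j+1}$. By \eqref{split}, setting $g=0$ where it is infinite affects only a null family of sets $A$. This gives (iii).
\end{proof}

\section{Applications and Examples}\label{sec:appl}

In this section $s$ and $t$ range over distinct points of $\DD$, and $0<H\le1$.

\subsection*{Gaussian and Hypercontractive Processes}

Take $m=0$, and let $V$ be the line spanned by $X_t-X_s$. By \eqref{compare}, $K_a$ is comparable to the best constant $c_a$ in \eqref{classical}. So Theorem \ref{thm:main} reduces to the criteria of \cite{ASVY,NV}. Taking $\lambda=eK_{a'}$ in \eqref{upper} at an order $a'\in(a,H)$ gives $\P[[X]_a>Cq^\beta]\le Ce^{-q}$. This is their exponential integrability; the Gaussian case is $\beta=1/2$.

\subsection*{Infinitely Divisible Processes}

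Let $X$ be infinitely divisible, and let $\nu$ be the L\'evy measure of $(X_t)_{t\in\DD}$, a $\sigma$-finite measure on $\R^\DD$. By \cite[Proposition 3.1]{R18}, $(X_t)_{t\in\DD}$ has the law of
$$
c_t+G_t+\int x_t\,\big(\eta(\ud x)-\1_{\{|x_t|\le1\}}\nu(\ud x)\big),
$$
where $c$ is deterministic and $G$ is a centered Gaussian process independent of $\eta$. This process has type $(1,1/2)$, and $D_xX_t=x_t$.

\begin{cor}\label{cor:id}
A stochastically continuous infinitely divisible process is H\"older continuous of every order $a<H$ if and only if, for every $a<H$,
\begin{enumerate}
\item the variables $(X_t-X_s)/|t-s|^a$ form a tight family,
\item $\nu\{x:[x]_a>r\}\to0$ as $r\to\infty$.
\end{enumerate}
In that case, for $u>0$, we have $\E[X]_a^u<\infty$ for all $a<H$ if and only if for each $a<H$ there is $r$ with $\int_{[x]_a>r}[x]_a^u\,\nu(\ud x)<\infty$.
\end{cor}

\begin{proof}
Tightness is clearly necessary, and it implies $\kappa_a(\emptyset)<\infty$. Also $\kappa_a(\{x\})=[x]_a$. So for $r\ge\kappa_a(\emptyset)$,
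$$
\P[K_a>r]=1-\exp\big(-\nu\{x:[x]_a>r\}\big).
$$
Now apply Theorem \ref{thm:main}.
\end{proof}

The necessity of (ii) is in line with \cite{R89,R18}. The point of the corollary is that the two conditions suffice, with no entropy or majorizing measure condition.

\subsection*{Fredholm and Volterra Processes}

Let $Z$ be a symmetric infinitely divisible variable with Gaussian variance $\sigma^2$ and L\'evy measure $\rho$. Put
$$
\Phi_Z(y)=\sigma^2y^2+\int1\wedge(yz)^2\,\rho(\ud z).
$$
We recall that $\P[|Z|>r]\le\Phi_Z(1/r)$, and that a sequence $Z_n$ of such variables tends to zero in probability if and only if $\Phi_{Z_n}(1)\to0$. Hence for every $c>0$ there is $c'>0$, independent of $Z$ and $r$, such that
\begin{equation}\label{symm}
\Phi_Z(1/r)>c\quad\Longrightarrow\quad\P[|Z|>c'r]>c'.
\end{equation}
A family of such variables is therefore tight exactly when $\sup_Z\Phi_Z(1/r)\to0$ as $r\to\infty$. So Corollary \ref{cor:id} gives the following.

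\begin{cor}
Let $L$ be a symmetric L\'evy process with L\'evy measure $\rho$, and let $X_t=\int k(t,u)\,\ud L_u$ be well defined and stochastically continuous. Then $X$ is H\"older continuous of every order $a<H$ if and only if, for every $a<H$, both
$$
\sup_{s\ne t}\int\Phi_{L_1}\!\left(\frac{k(t,u)-k(s,u)}{r|t-s|^a}\right)\ud u
\quad\mbox{and}\quad
\int\rho\big\{z:|z|\,[k(\cdot,u)]_a>r\big\}\,\ud u
$$
tend to zero as $r\to\infty$.
\end{cor}

For $\rho=0$ this is the kernel criterion of \cite{ASVY} for Gaussian Fredholm and Volterra processes.

\subsection*{Multiple Integrals}

For fixed $m$ and $V$, the variables allowed in Definition \ref{def} form a linear space that is closed under convergence in probability. Indeed, if $Z_n=F_n(\eta)$ converges in probability, then by \eqref{hyper} and \eqref{PZ} so does $F_n(\eta)$ in $V$. Along an a.s.\ convergent subsequence, $D_AF_n(\eta)$ converges a.s.\ for a.e.\ $A$, so the bound on the degree is preserved.

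The degree of a product of real functions is at most the sum of their degrees. By the L\'evy--It\^o decomposition, a polynomial of degree $m$ in the increments of a L\'evy process thus has degree at most $m$ in $\eta$. It takes values in the sum of the Wiener chaoses of orders at most $m$, where \eqref{hyper} holds with $\beta=m/2$. So both theorems apply to processes made of limits in probability of such polynomials. These include sums of multiple Wiener--Poisson integrals of bounded order, and multiple stable integrals.

We spell out the case of symmetric double integrals. Mark the points of $\eta$ with independent fair signs $\epsilon_x$. Let
\begin{equation}\label{double}
X_t=\sum_{\{x,y\}\subset\eta,\ x\ne y}\epsilon_x\epsilon_yf_t(x,y),
\end{equation}
where $f_t$ is symmetric and $\sum f_t(x,y)^2<\infty$ a.s. The series converges in $L^2$ conditionally on $\eta$, and $X$ has type $(2,0)$. With $\delta_*=\delta_*(2,0,1)$, put
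$$
n_a(x)=\inf\left\{r>0:\ \sup_{s\ne t}\int1\wedge\frac{|f_t(x,y)-f_s(x,y)|^2}{r^2|t-s|^{2a}}\,\nu(\ud y)\le\delta_*\right\}.
$$

\begin{cor}\label{cor:double}
A stochastically continuous process \eqref{double} is H\"older continuous of every order $a<H$ if and only if, for every $a<H$,
\begin{enumerate}
\item the variables $(X_t-X_s)/|t-s|^a$ form a tight family,
\item $\nu(n_a>r)\to0$ as $r\to\infty$,
\item $[f(x,y)]_a\le c+g_1(x)+g_1(y)+g_2(x,y)$ a.e., for a constant $c$ and finite measurable functions $g_1,g_2\ge0$ that vanish outside sets of finite measure.
\end{enumerate}
\end{cor}

\begin{proof}
We treat the sets of size $0$, $1$ and $2$ in $K_a$ separately. As before, (i) is necessary and implies $\kappa_a(\emptyset)<\infty$.

Next, $D_xX_t=\pm\sum_{y\in\eta}\epsilon_yf_t(x,y)$ is symmetric and infinitely divisible. So $\kappa_a(\{x\})\le n_a(x)$ at the level $\delta_*$. By \eqref{symm} with $c=\delta_*$, we have $\kappa_a(\{x\})\ge c'n_a(x)$ at the level $\min(c',\delta_*)$. Theorem \ref{thm:main} holds at both levels, and (ii) says that $n_a$ is a.s.\ bounded on $\eta$.

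Finally, $\kappa_a(\{x,y\})=[f(x,y)]_a$. The proof that (ii) and (iii) of Theorem \ref{thm:main} are equivalent works for any measurable function of finite sets. It shows that $[f(x,y)]_a$ is a.s.\ bounded on the pairs in $\eta$ exactly when (iii) holds.
\end{proof}

The middle condition cannot be dropped.

\begin{exa}
Let $H<1$ and $0<\alpha<\min(H,1/2)$. Let $E$ be the disjoint union of $[0,1]$, with Lebesgue measure, and of sets $E_I$ of measure $|I|^{-2\alpha}$, one for each dyadic interval $I$. Define $X$ by \eqref{tents} with
$$
Y_I=\sum_{x\in\eta\cap I}\epsilon_x\sum_{y\in\eta\cap E_I}\epsilon_y.
$$
This process has the form \eqref{double}. Since $\E Y_I^2=|I|^{1-2\alpha}\le1$, we have $\|X_t-X_s\|_2\le C|t-s|^H$. Also $[f(x,y)]_H\le2$ for all $x,y$. So \eqref{classical} holds, as do (i) and (iii) of Corollary \ref{cor:double}.

Now let $x\in I$, and let $s$ and $t$ be the left endpoint and the midpoint of $I$. The integral defining $n_a(x)$ is at least $|I|^{-2\alpha}(1\wedge r^{-2}|I|^{2(H-a)})$. For $H-\alpha<a<H$ this tends to infinity as $|I|\to0$. Hence $n_a=\infty$ on $[0,1]$, and $X$ fails to be H\"older continuous of some order below $H$.
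\end{exa}

\begin{thebibliography}{99}

\bibitem{AK} R. Adamczak and D. Kutek, \emph{Exponential inequalities and laws of the iterated logarithm for multiple Poisson--Wiener integrals and Poisson $U$-statistics}, arXiv:2408.04090.

\bibitem{ASVY} E. Azmoodeh, T. Sottinen, L. Viitasaari and A. Yazigi, \emph{Necessary and sufficient conditions for H\"older continuity of Gaussian processes}, Statist. Probab. Lett. 94 (2014), 230--235.

\bibitem{BM} W. Bednorz and R. Martynek, \emph{The suprema of infinitely divisible processes}, Ann. Probab. 50 (2022), 397--417.

\bibitem{Bo} A. Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier 20 (1970), 335--402.

\bibitem{DPDH} N. Da Costa, M. Pf\"ortner, L. Da Costa and P. Hennig, \emph{Sample path regularity of Gaussian processes from the covariance kernel}, arXiv:2312.14886.

\bibitem{DGZ} M. Dospolova, M. Germanskov and D. Zaporozhets, \emph{Regularity of Gaussian processes, metric entropy and the Wills functional}, arXiv:2611.21460.

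\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn, \emph{Exponential and moment inequalities for $U$-statistics}, High Dimensional Probability II, Birkh\"auser, 2000, 13--38.

\bibitem{KS} O. Kallenberg and J. Szulga, \emph{Multiple integration with respect to Poisson and L\'evy processes}, Probab. Theory Related Fields 83 (1989), 101--134.

\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer, \emph{Hypercontractivity for global functions and sharp thresholds}, J. Amer. Math. Soc. 37 (2024), 245--279.

\bibitem{LP} G. Last and M. Penrose, \emph{Poisson process Fock space representation, chaos expansion and covariance inequalities}, Probab. Theory Related Fields 150 (2011), 663--690.

\bibitem{LPbook} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{MR} M. B. Marcus and J. Rosi\'nski, \emph{Continuity and boundedness of infinitely divisible processes: a Poisson point process approach}, J. Theoret. Probab. 18 (2005), 109--160.

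\bibitem{NV} P. Nummi and L. Viitasaari, \emph{Necessary and sufficient conditions for continuity of hypercontractive processes and fields}, arXiv:2301.12856.

\bibitem{R89} J. Rosi\'nski, \emph{On path properties of certain infinitely divisible processes}, Stochastic Process. Appl. 33 (1989), 73--87.

\bibitem{R18} J. Rosi\'nski, \emph{Representations and isomorphism identities for infinitely divisible processes}, Ann. Probab. 46 (2018), 3229--3274.

\bibitem{RST} J. Rosi\'nski, G. Samorodnitsky and M. S. Taqqu, \emph{Sample path properties of stochastic processes represented as multiple stable integrals}, J. Multivariate Anal. 37 (1991), 115--134.

\bibitem{T87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987), 99--149.

\bibitem{T92} M. Talagrand, \emph{Necessary and sufficient conditions for sample continuity of random Fourier series and of harmonic infinitely divisible processes}, Ann. Probab. 20 (1992), 1--28.

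\bibitem{T10} M. Talagrand, \emph{Are many small sets explicitly small?}, Proc. 42nd ACM Symposium on Theory of Computing, 2010, 13--36.

\end{thebibliography}

\end{document}
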